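\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\md}{\operatorname{mid}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vp}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Stability of the infimum of convex functions\\ in negatively curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
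\maketitle

\begin{abstract}
Call a Lipschitz convex function $f$ on a bounded convex set infimum-stable if $\inf f_n\to\inf f$ whenever convex functions $f_n$ with a common Lipschitz constant tend to $f$ pointwise. On a ball in $\R^d$ every such $f$ is stable, and on a ball in an infinite-dimensional Hilbert space none is. We give a necessary and sufficient condition for stability in the infinite-dimensional hyperbolic space, in terms of Jensen's inequality for martingales. For radial functions it reduces to an integral test; in particular, the distance from a point is stable, while its square is not. On any bounded CAT$(-1)$ space, the typical Lipschitz convex function is stable, and three of its values determine its infimum to any given accuracy. This follows from a three-point inequality, whose critical exponent is found exactly. We also show that in a complete CAT$(-1)$ space every Lipschitz convex minimization problem with a binding constraint is well posed.
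\end{abstract}

\section{Summary and discussion}\label{intro}

Convexity is understood here in the geodesic sense \cite{bacak,bh}. All metric spaces below are CAT$(0)$, so that two points $x,y$ are joined by a unique geodesic segment $[x,y]$, with midpoint $\md(x,y)$. A set is convex if it contains $[x,y]$ along with $x$ and $y$. A real function on such a set is convex if it is a convex function of arc length on each segment. A geodesic space is CAT$(-1)$ if its triangles are at least as thin as those of the hyperbolic plane. Examples are trees, complete simply connected Riemannian manifolds of curvature $\le-1$, and their convex subsets. Any other negative upper bound on the curvature reduces to $-1$ by scaling.

Let $C$ be a nonempty bounded convex set, and let $f\colon C\to\R$ be convex and Lipschitz.

\begin{definition}\label{def}
A sequence $(f_n)$ of convex functions on $C$ is \emph{admissible} for $f$ if the $f_n$ have a common Lipschitz constant and tend to $f$ pointwise. The function $f$ is \emph{infimum-stable} if $\inf_Cf_n\to\inf_Cf$ for every admissible sequence.
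\end{definition}

The term and the problem come from Pinelis \cite{pin}. He described all stable functions on intervals of $\R$, allowing infinite values and imposing no Lipschitz condition, and he left higher dimensions open. With the Lipschitz condition, the only possible source of instability is a lack of compactness. If $C\subset\R^d$, then admissible sequences converge uniformly, and every $f$ is stable. If $C$ is a ball in an infinite-dimensional Hilbert space, then no $f$ is stable: take $f_n=f-M\langle v_n,\cdot\rangle$, with $(v_n)$ orthonormal and $M$ large. Under negative curvature, stability survives in infinite dimensions, and it depends on $f$ in a rather delicate way.

\begin{center}***\end{center}

The hyperbolic space over a real Hilbert space $E$ is
\begin{gather*}
\HH(E):=\big\{x=(x_0,\bar x)\in\R\times E\colon x_0=\sqrt{1+|\bar x|^2}\big\},\\
\cosh d(x,y)=x_0y_0-\langle\bar x,\bar y\rangle .
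\end{gather*}
The Klein map $x\mapsto\bar x/x_0$ takes it onto the open unit ball of $E$. This map takes segments to straight segments and is bi-Lipschitz on bounded sets. A bounded sequence or net in $\HH(E)$ is said to converge \emph{weakly} if its image does.

By a \emph{martingale} in $C$ we mean a finite family of points $x_\si\in C$, indexed by the words $\si$ of length at most $N$ in the letters $\pm$, such that $x_\si=\md(x_{\si+},x_{\si-})$ for all words of length less than $N$. Choose a word of length $N$ uniformly at random, and let $\xi_k$ be the point indexed by its first $k$ letters. The martingale is then denoted by $\xi$, and its quadratic variation is
\[
V:=\sum_{k=0}^{N-1}d(\xi_k,\xi_{k+1})^2 .
\]
Convexity gives Jensen's inequality, $\E f(\xi_N)\ge f(\xi_0)$. The quantity
\begin{equation}\label{eq:J}
J_f(y):=\lim_{T\to\infty}\ \inf_\xi\ \frac{\E f(\xi_N)-f(\xi_0)}{\PP(\xi_N=y,\ V\ge T)}\ \in[0,\infty]
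\end{equation}
measures the improvement in this inequality that is due to long paths ending at $y$. The infimum is over all martingales in $C$ for which the denominator is positive, and it is nondecreasing in $T$.

\begin{theorem}\label{th:main}
Let $\dim E=\infty$, let $C\subset\HH(E)$ be bounded, open, and convex, and let $f\colon C\to\R$ be convex and Lipschitz. The following are equivalent:
\begin{enumerate}[(I)]
\item $f$ is infimum-stable;
\item $J_f(y)\le f(y)-\inf_Cf$ for all $y\in C$.
\end{enumerate}
\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

The same quantity decides when pointwise convergence entails Mosco convergence. For an admissible sequence, the latter means that $\liminf_nf_n(y_n)\ge f(y)$ whenever points $y_n\in C$ converge weakly to $y\in C$.

\begin{theorem}\label{th:mosco}
In the setting of Theorem~\ref{th:main}, the following are equivalent:
\begin{enumerate}[(I)]
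\item every admissible sequence Mosco-converges to $f$;
\item $J_f=0$ on $C$.
\end{enumerate}
\end{theorem}

If $f$ is affine on a nondegenerate segment containing $y$, then martingales in that segment show that $J_f(y)=0$. So both theorems apply positively to Busemann functions and to distances from closed convex sets. If $f$ is strongly convex, then the numerator in \eqref{eq:J} is at least a fixed positive multiple of $\E V$. Hence $J_f=\infty$, and $f$ is unstable.

For radial functions, the borderline between these cases can be drawn explicitly. Let $\phi$ be an even Lipschitz convex function on $[-R,R]$. For real $p$ and $t>0$, put
\begin{gather*}
m_p:=\min_{|r|\le R}[\phi(r)-pr],\qquad \phi_p(r):=\phi(r)-pr-m_p,\\
S(p,t):=\{r\in[-R,R]\colon\phi_p(r)\le t\},\qquad I(p):=\int_0^1|S(p,t)|^2\,\frac{dt}t,
\end{gather*}
where $|S|$ is the length of the interval $S$.

\begin{corollary}\label{cor:rad}
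Let $\dim E=\infty$, let $C\subset\HH(E)$ be the open ball with center $o$ and radius $R$, and let $f=\phi\big(d(\cdot,o)\big)$. The following are equivalent:
\begin{enumerate}[(I)]
\item $f$ is infimum-stable;
\item the supremum of $I$ over every neighborhood of $\phi'(0+)$ is infinite.
\end{enumerate}
\end{corollary}

Thus, for $a\ge1$, the function $d(\cdot,o)^a$ is stable only when $a=1$. For $a>0$ and small $R$, the function $\exp\big(-d(\cdot,o)^{-a}\big)$ is stable exactly when $a\ge2$.

\begin{center}***\end{center}

The exact criteria above are proved for constant curvature only. The next results hold in all CAT$(-1)$ spaces, with constants that do not depend on the space.

\begin{theorem}\label{th:dini}
Let $F$ be a $\La$-Lipschitz convex function on a CAT$(-1)$ space $X$. Let $Y\subset X$ be nonempty and convex, and put
\[
m:=\inf_YF,\qquad D(t):=\diam\{y\in Y\colon F(y)\le m+t\}.
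\]
If $z\in X$ and $\vp:=m-F(z)>0$, then
\begin{equation}\label{eq:dini}
\int_0^{\vp/4}\big(1\wedge D(t)\big)^2\,\frac{dt}t\le110\,\ln\frac{2\La\sinh d(z,Y)}{\vp}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:stable}
A Lipschitz convex function $f$ on a bounded CAT$(-1)$ space is infimum-stable if
\[
\int_0^1\big(\diam\{f\le\inf f+t\}\big)^2\,\frac{dt}t=\infty .
\]
In particular, it is stable if it has more than one minimizer.
\end{corollary}

\begin{corollary}\label{cor:wp}
Let $F$ be a Lipschitz convex function on a complete CAT$(-1)$ space $X$, and let $Y$ be a nonempty closed convex set with $\inf_YF>\inf_XF$. Then $F$ has exactly one minimizer $y^*$ on $Y$. Moreover, there is $K<\infty$ such that, for all small $t>0$ and all $y\in Y$,
\[
F(y)\le F(y^*)+t\quad\Longrightarrow\quad d(y,y^*)\le K\big/\sqrt{\ln(1/t)} .
\]
\end{corollary}

So every minimizing sequence of such a problem converges in the metric, although neither compactness nor strict convexity is assumed. The square in \eqref{eq:dini} and the square root in Corollary~\ref{cor:wp} are the best possible powers. Indeed, let $0<a<2$. The proof of Corollary~\ref{cor:rad} extends $\exp(-|r|^{-a})$ from a diameter of a small hyperbolic disc to a Lipschitz convex function on the disc that takes negative values.

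Theorem~\ref{th:dini} implies that a Lipschitz convex function which is constant on a segment attains its global minimum there. Here is a quantitative form of that fact.

\begin{theorem}\label{th:three}
Let $L,R>0$ and
\[
0<\theta<\theta_*:=\frac{L^2}{\pi^2+L^2}.
\]
There is $K=K(L,R,\theta)$ with the following property. If $F$ is a $1$-Lipschitz convex function on a CAT$(-1)$ space, $d(a,b)=L$, and $c=\md(a,b)$, then
\begin{equation}\label{eq:three}
F(c)-\inf_{d(z,c)\le R}F(z)\le K\,\big[\big(F(a)\vee F(b)\big)-F(c)\big]^\theta .
\end{equation}
For $\theta>\theta_*$ there is no such $K$.
\end{theorem}

The case $\theta=\theta_*$ is not settled here.

\begin{corollary}\label{cor:gen}
Let $C$ be a bounded CAT$(-1)$ space. In the complete space of $1$-Lipschitz convex functions on $C$, with the uniform metric, there is a dense $G_\de$ set of functions $f$ with the following property. For any $\La,\vp>0$ there are three points of $C$ and $\de>0$ such that $|\inf g-\inf f|<\vp$ for each $\La$-Lipschitz convex function $g$ that is within $\de$ of $f$ at these points. All such $f$ are infimum-stable.
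\end{corollary}

On a ball in $\R^d$, no function has this property even with $d$ points in place of three, since one can add to $f$ a large affine function vanishing at those points.

Let us turn to earlier work. In $\R^d$, pointwise convergence of convex functions to a closed convex function whose domain has interior points implies epi-convergence. If the limit is proper and has bounded sublevel sets, the infima then converge; see \cite{sw}, \cite[Chapter~7]{rw}, and the discussion in \cite{pin}. In complete CAT$(0)$ spaces, Mosco convergence has been derived from the convergence of Moreau envelopes \cite{bms} and, under additional conditions, from that of proximal mappings \cite{berd}. Those hypotheses concern minimization problems for the approximating functions. The conditions in Theorems~\ref{th:main} and~\ref{th:mosco} involve the limit alone.

Lower bounds on a convex function from finitely many of its values are studied in \cite{llpw}, and the number of values needed for minimization is studied in \cite{kerger}. Both papers are set in Euclidean space.

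It is known that negative curvature restricts convex functions. It excludes nonconstant affine functions (cf.\ \cite{klln}) and obstructs convex interpolation \cite{cb}. For a smooth $F$ on a manifold, the case of \eqref{eq:three} with zero right-hand side follows by commuting third covariant derivatives; the study of smooth convex functions under negative curvature goes back to Bishop and O'Neill \cite{bo}. I know of no earlier form of the criteria and estimates stated above.

Several tools are borrowed. Lemma~\ref{lem:sinh} belongs to the theory of Alexander and Bishop \cite{ab}. Building a convex function as an infimum over martingales is the method of Pisier \cite{pis} and Burkholder \cite{burk}; for martingales and convex functions on manifolds, see \cite{em}. The iteration used for Theorem~\ref{th:three} is a form of Birkhoff's curve shortening. The fractional power in the next example is modeled on the exhaustion functions of Diederich and Forn{\ae}ss \cite{df}.

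\begin{ex}\label{ex}
Write the points of $\HH(\R^2)$ as $(x_0,u,s)$, and let $c=(1,0,0)$. Let $X$ be the half-disc $\{s\ge0,\ d(\cdot,c)\le L/2\}$. For $0<\omega<\pi/L$ and $\eta\ge0$, put
\[
\beta:=\frac1{1+\omega^2},\qquad\mu:=\cos\big(\omega\,d(\cdot,c)\big),\qquad F_\eta:=-(s+\eta)^{1-\beta}\mu^\beta .
\]
These functions are convex on $X$, as is checked in the proof of Theorem~\ref{th:three}. The function $F_0$ vanishes on the diameter $\{s=0\}$ and is negative elsewhere. So the Lipschitz condition in Theorems~\ref{th:dini} and~\ref{th:three} cannot be replaced by a H\"older condition.
\end{ex}

\begin{center}***\end{center}

As in \cite{pin}, one may ask whether nets give a different notion of stability. Call $f$ \emph{topologically infimum-stable} if the requirement in Definition~\ref{def} holds for all admissible nets. Equivalently, for any $\La,\vp>0$ there are a finite set and $\de>0$ such that $|\inf g-\inf f|<\vp$ for each $\La$-Lipschitz convex function $g$ that is within $\de$ of $f$ on this set.

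\begin{theorem}\label{th:nets}
In the setting of Theorem~\ref{th:main}, topological infimum-stability is equivalent to infimum-stability.
\end{theorem}

\section{Proofs}\label{proofs}

We use the following standard facts. In a CAT$(0)$ space,
\begin{equation}\label{eq:joint}
d\big(\md(x,y),\md(x',y')\big)\le\tfrac12\big(d(x,x')+d(y,y')\big),
\end{equation}
and a continuous midpoint-convex function is convex. Hence a $\La$-Lipschitz convex function $g$ on a convex set $C$ has a $\La$-Lipschitz convex extension to the whole space, namely $\inf_{x\in C}[g(x)+\La d(\cdot,x)]$. In $\HH(E)$,
\begin{equation}\label{eq:mid}
\md(x,y)=\frac{x+y}{2\cosh\big(d(x,y)/2\big)},
\end{equation}
and every linear functional $\ell$ on $\R\times E$ satisfies $\ell''=\ell$ along unit-speed geodesics.

For Theorems~\ref{th:main}, \ref{th:mosco}, and~\ref{th:nets}, we need to lift martingales from $Y:=\HH(E)$ to $\hat Y:=\HH(E\oplus\R)$; for the moment, $E$ may have any dimension. Each $P\in\hat Y$ can be written uniquely as $P=(x\cosh t,\,\sinh t)$ with $x\in Y$ and $t\in\R$. Put
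\[
\pr P:=x,\qquad t(P):=t,\qquad s(P):=\sinh t,\qquad\tau(P):=\tanh t,
\]
and identify $Y$ with $\{s=0\}$. For $x'\in Y$,
\begin{equation}\label{eq:pyth}
\cosh d(P,x')=\cosh t(P)\,\cosh d(\pr P,x'),
\end{equation}
so that $t$ is the signed distance from $Y$.

Let $P*Q$ denote the point of $\hat Y$ proportional to $P/\cosh t(P)+Q/\cosh t(Q)$. It lies on $[P,Q]$ and, by \eqref{eq:mid},
\begin{equation}\label{eq:star}
\pr(P*Q)=\md(\pr P,\pr Q),\qquad
\tau(P*Q)=\frac{\tau(P)+\tau(Q)}{2\cosh\big(d(\pr P,\pr Q)/2\big)} .
\end{equation}

\begin{lemma}\label{lem:star}
If $|s(P)|\le1/5$ and $|s(Q)|\le1/5$, then
\[
d\big(P*Q,\,\md(P,Q)\big)+2s(P*Q)^2\le s(P)^2+s(Q)^2 .
\]
\end{lemma}

\begin{proof}
Let $M:=\md(P,Q)$, $\rho:=d(P,Q)/2$, and $e:=d(P*Q,M)$. Write $s(P)=b+a$ and $s(Q)=b-a$. By \eqref{eq:mid}, $s(M)=b/\cosh\rho$, whence
\[
\Delta:=\tfrac12\big(s(P)^2+s(Q)^2\big)-s(M)^2=a^2+b^2\tanh^2\rho\ge2|ab|\tanh\rho .
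\]
The points $P$ and $Q$ equal $M\cosh\rho\pm v\sinh\rho$ for a unit tangent vector $v$ at $M$. Substituting this into the definition of $P*Q$ gives
\[
\tanh e=\frac{|\cosh t(P)-\cosh t(Q)|}{\cosh t(P)+\cosh t(Q)}\,\tanh\rho
\le\frac{|s(P)^2-s(Q)^2|}4\,\tanh\rho\le\frac\Delta2 .
\]
Since $\Delta\le1/25$, it follows that $e\le\Delta$. On the convex slab $\{|s|\le1/5\}$ the function $s^2$ is $\frac12$-Lipschitz. Therefore
\[
e+2s(P*Q)^2\le2e+2s(M)^2\le2\Delta+2s(M)^2=s(P)^2+s(Q)^2.\qedhere
\]
\end{proof}

Now let $z\in\hat Y$, with $\pr z=y$ and $0\le s(z)\le1/5$. Let $\xi$ be a martingale in $Y$, and let $A\subset\{\xi_N=y\}$ be a set of words of length $N$. For words $\si$ of length $N$, put $Z_\si:=z$ if $\si\in A$ and $Z_\si:=x_\si$ otherwise. For shorter words, put $Z_\si:=Z_{\si+}*Z_{\si-}$. Denote by $Z=Z(\xi,A,z)$ the point obtained for the empty word. By \eqref{eq:star},
\begin{equation}\label{eq:lift}
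\pr Z=\xi_0,\qquad\tau(Z)=\tau(z)\,\E\frac{\mathbf 1_A}W,\qquad
W:=\prod_{k=0}^{N-1}\cosh d(\xi_k,\xi_{k+1}).
\end{equation}
Note that
\begin{equation}\label{eq:W}
1+V/2\le W\le e^{V/2}.
\end{equation}

In the next two lemmas, $C$ and $f$ are as in Theorem~\ref{th:main}, and $y\in C$.

\begin{lemma}\label{lem:lower}
Let $(f_\nu)$ be an admissible net with Lipschitz constant $\La$. Let $z_\nu\in C$ converge weakly to $y$, with $d(z_\nu,y)\le\rho$ and $\sinh\rho\le1/5$. Then
\[
\liminf_\nu f_\nu(z_\nu)\ge f(y)-J_f(y)-2\La\sinh^2\rho .
\]
\end{lemma}

\begin{proof}
We may assume that $J_f(y)<\infty$ and that the $f_\nu$ have been extended to $\HH(E)$. Fix $T>0$ and $c>J_f(y)$. There is a martingale $\xi$ in $C$ such that the event $A:=\{\xi_N=y,\ V\ge T\}$ has positive probability and
\begin{equation}\label{eq:gap}
\E f(\xi_N)-f(\xi_0)\le c\,\PP(A).
\end{equation}
All points of $\xi$, including $y$, lie in $\HH(E_0)$ for some finite-dimensional $E_0\subset E$. Write
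\[
z_\nu=x_\nu\cosh t_\nu+v_\nu\sinh t_\nu,
\]
where $x_\nu\in\HH(E_0)$, $v_\nu$ is a unit vector of $E$ orthogonal to $E_0$, and $0\le t_\nu\le\rho$. The Klein image of $x_\nu$ is the orthogonal projection onto $E_0$ of that of $z_\nu$. Hence $x_\nu\to y$. So the points $z_\nu':=y\cosh t_\nu+v_\nu\sinh t_\nu$ satisfy $d(z_\nu,z'_\nu)\to0$.

Work in $\HH(E_0\oplus\R v_\nu)$, and let $Z:=Z(\xi,A,z'_\nu)$. By Lemma~\ref{lem:star}, the function $g:=f_\nu+2\La s^2$ satisfies $g(P*Q)\le\frac12\big(g(P)+g(Q)\big)$ on the slab $\{|s|\le1/5\}$. Applying this at every word, we obtain
\[
f_\nu(Z)\le\E\big[f_\nu(\xi_N)\mathbf 1_{A^c}\big]+\PP(A)\big(f_\nu(z'_\nu)+2\La\sinh^2\rho\big).
\]
By \eqref{eq:lift} and \eqref{eq:W}, $d(Z,\xi_0)=t(Z)\le2\tau(Z)\le\PP(A)/T$. Thus $f_\nu(Z)\ge f_\nu(\xi_0)-\La\PP(A)/T$. Pass to the limit in $\nu$, use \eqref{eq:gap}, and divide by $\PP(A)$:
\[
\liminf_\nu f_\nu(z_\nu)\ge f(y)-c-\La/T-2\La\sinh^2\rho .
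\]
It remains to let $T\to\infty$ and $c\downarrow J_f(y)$.
\end{proof}

For the converse direction, fix an orthonormal sequence $(v_k)$ in $E$. Define a surjective linear isometry $\iota_n\colon E\to E\oplus\R$ as follows. It fixes $v_k$ for $k<n$, as well as all vectors orthogonal to the sequence. It takes $v_n$ to $(0,1)$, and $v_k$ to $v_{k-1}$ for $k>n$. The induced isometry $\iota_n\colon\HH(E)\to\HH(E\oplus\R)$ has the properties
\begin{equation}\label{eq:iota}
\iota_nx\to x,\qquad\iota_n^{-1}z\to\pr z\ \text{ weakly},\qquad d(\iota_n^{-1}z,\pr z)\to|t(z)|
\end{equation}
for all $x\in\HH(E)$ and $z\in\HH(E\oplus\R)$.

\begin{lemma}\label{lem:upper}
If $f(y)-J_f(y)<\ell<f(y)$, then there are an admissible sequence $(f_n)$ and points $z_n\in C$, converging weakly to $y$, such that $f_n(z_n)\le\ell$.
\end{lemma}

\begin{proof}
Choose $c$ with $f(y)-\ell<c<J_f(y)$. Then there is $T$ such that
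\begin{equation}\label{eq:improved}
\E f(\xi_N)\ge f(\xi_0)+c\,\PP(\xi_N=y,\ V\ge T)
\end{equation}
for all martingales in $C$. Let $\La$ be a Lipschitz constant of $f$. Take $z\in\HH(E\oplus\R)$ with $\pr z=y$ and $0<s(z)\le1/5$, and put $B:=\La+ce^{T/2}/\tau(z)$. For $P\in\HH(E\oplus\R)$, define
\[
F(P):=\inf_{\xi,A}\Big[\E f(\xi_N)-c\,\PP(A)+B\big(d(P,Z)+2s(Z)^2\big)\Big].
\]
Here $\xi$ runs over the martingales in $C$, $A$ runs over the subsets of $\{\xi_N=y\}$, and $Z=Z(\xi,A,z)$. The function $F$ is finite and $B$-Lipschitz.

\emph{$F$ is convex.} Take pairs $(\xi,A)$ and $(\xi',A')$, with lifted points $Z$ and $Z'$. By appending steps of length zero, we may assume that they have the same $N$. Join them under the new initial point $\md(\xi_0,\xi_0')$. This averages the values of $\E f(\xi_N)-c\,\PP(A)$, and the new lifted point is $Z*Z'$. By \eqref{eq:joint} and Lemma~\ref{lem:star},
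\begin{multline*}
d\big(\md(P,P'),Z*Z'\big)+2s(Z*Z')^2\\
\le\tfrac12\big(d(P,Z)+2s(Z)^2\big)+\tfrac12\big(d(P',Z')+2s(Z')^2\big).
\end{multline*}
So $F$ is midpoint-convex, and hence convex.

\emph{$F=f$ on $C$.} Constant martingales with $A=\emptyset$ show that $F\le f$ on $C$. Conversely, take any $x\in C$ and any pair $(\xi,A)$, and put $q:=\PP(A\cap\{V<T\})$. By \eqref{eq:improved},
\[
\E f(\xi_N)-c\,\PP(A)\ge f(\xi_0)-cq .
\]
By \eqref{eq:lift} and \eqref{eq:W}, $\tau(Z)\ge\tau(z)e^{-T/2}q$. By \eqref{eq:pyth}, $d(x,Z)\ge d(x,\xi_0)\vee\tau(Z)$. Hence
\[
B\,d(x,Z)\ge\La\,d(x,\xi_0)+cq .
\]
Adding the last two displays gives $F(x)\ge f(x)$.

Finally, the constant martingale at $y$, with $\PP(A)=1$, gives
\[
F(z)\le f(y)-c+2Bs(z)^2 .
\]
As $s(z)\downarrow0$, we have $Bs(z)^2\to0$. So $z$ can be chosen with $F(z)\le\ell$ and with $t(z)$ less than the distance from $y$ to the complement of $C$. By \eqref{eq:iota}, the functions $f_n:=F\circ\iota_n$ and the points $z_n:=\iota_n^{-1}z$, for $n$ large enough, are as required.
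\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:nets}]
Put $m:=\inf_Cf$ and $D:=\diam C$.

(II)$\implies$(I).\quad We prove this for nets, which will also give Theorem~\ref{th:nets}. Let $(f_\nu)$ be admissible, with Lipschitz constant $\La$. Pointwise convergence gives $\limsup_\nu\inf f_\nu\le m$. So, if the infima do not converge to $m$, we may pass to a subnet and find $\vp>0$ and $w_\nu\in C$ with $f_\nu(w_\nu)\le m-\vp$.

Take a small $\alpha\in(0,1)$ and a point $x\in C$ with $f(x)<m+\alpha\vp/2$. Let $z_\nu\in[x,w_\nu]$ satisfy $d(x,z_\nu)=\alpha\,d(x,w_\nu)$. By convexity,
\[
\limsup_\nu f_\nu(z_\nu)\le m-\alpha\vp/2 .
\]
In the Klein model, $z_\nu=(1-\beta_\nu)x+\beta_\nu w_\nu$, with $\beta_\nu$ bounded away from $1$. Along a subnet, $\beta_\nu$ converges and $w_\nu$ converges weakly to a point of the closure of $C$. Since $x$ is an interior point, $z_\nu$ then converges weakly to some $y\in C$. Closed balls are weakly closed, so $d(x,y)\le\alpha D$ and $d(z_\nu,y)\le2\alpha D$. Lemma~\ref{lem:lower} and (II) now give
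\[
m-\alpha\vp/2\ge m-2\La\sinh^2(2\alpha D).
\]
This is false for small $\alpha$.

(I)$\implies$(II).\quad If $f(y)-J_f(y)<m$ for some $y\in C$, apply Lemma~\ref{lem:upper} with $f(y)-J_f(y)<\ell<m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mosco}]
(II)$\implies$(I).\quad Suppose that $y_n\to y$ weakly and that $f_n(y_n)\le f(y)-\vp$ along a subsequence. Let $z_n\in[y,y_n]$ satisfy $d(y,z_n)=\alpha\,d(y,y_n)$. Then $z_n\to y$ weakly, and $\limsup f_n(z_n)\le f(y)-\alpha\vp$ along the subsequence. For small $\alpha>0$, this contradicts Lemma~\ref{lem:lower} with $\rho=\alpha\diam C$.

(I)$\implies$(II).\quad This is immediate from Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rad}]
Put $p_0:=\phi'(0+)\ge0$, and let $\La$ be a Lipschitz constant of $\phi$. We may assume that $o=(1,0)$.

(II)$\implies$(I).\quad Take $y\in C$. Identify a diameter through $y$ with $(-R,R)$ in such a way that $y\ge0$. Fix $T>0$ and $\eta\in(0,1)$. As $p\to p_0$,
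\[
\phi_p(y)\to\phi(y)-p_0y-\phi(0)\le f(y)-\inf f .
\]
Also, with $S_k:=S(p,\eta4^{-k})$,
\[
(\ln4)\sum_{k\ge0}|S_k|^2\ge I(p)-4R^2\ln(1/\eta).
\]
So (II) allows us to choose $p$ and $N$ with
\[
\phi_p(y)\le f(y)-\inf f+\eta,\qquad\sum_{k<N}|S_k|^2\ge36T .
\]
Put $w_0:=y$ and $w_{k+1}:=(w_k+y_k)/2$, where $y_k\in S_k\cap(-R,R)$ is chosen with $|y_k-w_k|\ge|S_k|/3$.

Consider the martingale that starts at $w_N$, splits each $w_{k+1}$ into $w_k$ and $y_k$, and stays put after a step to $y_k$. The path $w_N,\dots,w_0$ has probability $2^{-N}$, ends at $y$, and has $V\ge T$. Since $\phi-\phi_p$ is affine and $\phi_p\ge0$,
\[
\E f(\xi_N)-f(\xi_0)\le\E\phi_p(\xi_N)
=2^{-N}\Big(\phi_p(y)+\sum_{k<N}2^k\phi_p(y_k)\Big)\le2^{-N}\big(\phi_p(y)+2\eta\big).
\]
As $T$ and $\eta$ are arbitrary, $J_f(y)\le f(y)-\inf f$. Now apply Theorem~\ref{th:main}.

(I)$\implies$(II).\quad Suppose that $I$ is bounded on $[p_0,p_1]$ for some $p_1>p_0$. Let $\mathbb D$ be the closed disc of radius $R$ about $o$ in $\HH(\R^2)$, with coordinates $(x_0,u,s)$. Identify its diameter $\{s=0\}$ with $[-R,R]$ by $u=\sinh r$. Put $z_t:=(\cosh t,0,\sinh t)$. We first extend $\phi$ to a Lipschitz convex function on $\mathbb D$ whose value at some $z_t$ is less than $\phi(0)$.

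Fix $p\in[p_0,p_1]$ and a zero $r_p$ of $\phi_p$. For $j,k\ge0$, put
\[
Q:=\cosh d(\cdot,r_p)-1,\qquad a_k:=\max_{S(p,2^{-k})}Q,\qquad\la_j:=\prod_{k\ge j}(1+2a_k)^{-1}.
\]
Since $a_k\le\cosh|S(p,2^{-k})|-1$, the sum $\sum_ka_k$ is bounded uniformly in $p$. Hence $\la_0\ge\la_*$ for some $\la_*>0$ that does not depend on $p$. Also, $2\la_ka_k=\la_{k+1}-\la_k$, so that
\begin{equation}\label{eq:tel}
\sum_{k\ge j}2\la_ka_k=1-\la_j .
\end{equation}
Define
\[
G:=-s+\sum_{k\ge0}2\la_k\big[2^{-k}(Q-a_k)+a_k|s|\big]_+ .
\]
This function is Lipschitz on $\mathbb D$, uniformly in $p$.

To see that $G$ is convex, restrict it to a unit-speed geodesic. There $s''=s$ and, by \eqref{eq:pyth}, $Q''=Q+1\ge1\vee|s|$. Each term of the series is convex. So $G''\ge-s$ in the sense of measures, and it suffices to consider the open set $\{s>0\}$. Where $s>2^{-j}$, the positive part can be dropped in all terms with $k\ge j$. By \eqref{eq:tel}, $G$ is there the sum of a convex function and
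\[
-\la_js+\Big(\sum_{k\ge j}2\la_k2^{-k}\Big)Q .
\]
The second derivative of the latter is at least $\la_j\big(2^{2-j}(1\vee s)-s\big)$. This is nonnegative if $j=0$ or $s<2^{2-j}$. The open sets $\{s>1\}$ and $\{2^{-j}<s<2^{2-j}\}$ cover $\{s>0\}$, and convexity follows.

On the diameter, the $k$th term of the series vanishes unless $\phi_p>2^{-k}$. So, with $\kappa:=1/(4\cosh2R)$,
\begin{equation}\label{eq:G1}
0\le\kappa G\le\phi_p\quad\text{on the diameter.}
\end{equation}
Further, $Q(z_t)-Q(o)=(\cosh t-1)\cosh r_p$. Together with \eqref{eq:tel}, this gives, for $0<t<R$,
\begin{equation}\label{eq:G2}
G(z_t)\le G(o)-\la_*\sinh t+4(\cosh t-1)\cosh R .
\end{equation}

The Busemann function $b:=\ln(x_0+u)$ is convex and $1$-Lipschitz. It equals $r$ on the diameter, and $b(z_t)=\ln\cosh t$. Put
\[
F_p:=\begin{cases}m_p+pb+\kappa G&\text{if }p_0\le p\le p_1,\\ m_p+pb&\text{if }p_1<p\le\La.\end{cases}
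\]
Let $\Phi$ be the supremum of these functions and of their reflections under $u\mapsto-u$. Then $\Phi$ is convex, Lipschitz, and even in $u$. By \eqref{eq:G1}, $\Phi=\phi$ on the diameter, because every $r\in[0,R]$ is a zero of $\phi_p$ for some $p\in[p_0,\La]$.

By \eqref{eq:G1} and \eqref{eq:G2}, $F_p(z_t)\le\phi(0)-\kappa\la_*t+O(t^2)$, uniformly in $p\in[p_0,p_1]$. For $p\in(p_1,\La]$, we have $F_p(z_t)\le m_{p_1}+O(t^2)$ uniformly, and $m_{p_1}<\phi(0)$. Thus $\Phi(z_t)<\phi(0)$ for small $t>0$.

Next, rotate $\Phi$ about the axis $\{u=0\}$. For a point $P=(x_0,\bar x,s)$ of $\HH(E\oplus\R)$ within distance $R$ of $o$, put
\[
\tilde P:=(x_0,|\bar x|,s)\in\mathbb D,\qquad F(P):=\Phi(\tilde P).
\]
The map $P\mapsto\tilde P$ does not increase distances, so $F$ is Lipschitz. Let $M:=\md(P,P')$ and $M^*:=\md(\tilde P,\tilde P')$. By \eqref{eq:mid}, the coordinates $(x_0,s)$ of $\tilde M$ are those of $M^*$ multiplied by a common factor at most $1$. Hence $\tilde M$ lies on the segment joining $M^*$ to its reflection. It follows that
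\[
F(M)\le\Phi(M^*)\le\tfrac12\big(F(P)+F(P')\big),
\]
so that $F$ is convex. By \eqref{eq:iota}, the sequence $f_n:=F\circ\iota_n$ is admissible for $f$. Yet $\inf_Cf_n\le\Phi(z_t)<\inf_Cf$. So $f$ is not stable, and the equivalence is proved.

Let us also verify the examples given after the corollary. If $\phi(r)=|r|$, then $I(1)=\infty$. If $\phi(r)=\exp(-|r|^{-a})$, then $|S(0,t)|=2(\ln\frac1t)^{-1/a}$ for small $t$, so that $I(0)=\infty$ for $a\ge2$.

For the remaining cases, suppose that $\phi''(r)\ge\psi(|r|)$ for $r\ne0$, with $\psi$ positive and nondecreasing. Put $h:=|S(p,t)|$. Then $S(p,t)$ contains an interval of length $h/4$ at distance at least $h/4$ from $0$. The second difference of $\phi_p$ over this interval gives $t\ge\psi(h/4)h^2/128$. For $\phi(r)=|r|^a$ with $a>1$, this yields $h=O(t^{1/(a\vee2)})$. For $\phi(r)=\exp(-|r|^{-a})$ and small $R$, one may take $\psi=\phi$, which yields $h=O\big((\ln\frac1t)^{-1/a}\big)$ as $t\downarrow0$. Both bounds are uniform in $p$. So $I$ is bounded in the first case, and in the second one if $a<2$.
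\end{proof}

In general CAT$(-1)$ spaces, the following inequality takes the place of \eqref{eq:star}. A proof is included for completeness.

\begin{lemma}\label{lem:sinh}
Let $Y$ be a nonempty convex subset of a CAT$(-1)$ space, and let $h:=\sinh d(\cdot,Y)$. Then
\[
h\big(\md(x,x')\big)\le\frac{h(x)+h(x')}{2\cosh\big(d(x,x')/2\big)} .
\]
\end{lemma}

\begin{proof}
First let $Y$ be a segment in $\HH(\R^2)$. The hyperbolic sine of the signed distance from a line is the restriction of a linear functional. The function $h$ is the supremum of $0$ and of those functionals of this kind that are nonpositive on $Y$. So the claim follows from \eqref{eq:mid}.

In general, take any $y,y'\in Y$, and apply Reshetnyak's majorization theorem \cite{resh} to the quadrilateral $xx'y'y$. It provides a convex, possibly degenerate, quadrilateral in $\HH(\R^2)$ with the same side lengths. It also provides a $1$-Lipschitz map from the region bounded by this quadrilateral into the completion of our space, which takes each side isometrically onto the corresponding side. The planar case therefore gives
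\[
h\big(\md(x,x')\big)\le\frac{\sinh d(x,y)+\sinh d(x',y')}{2\cosh\big(d(x,x')/2\big)} .
\]
Now take the infimum over $y$ and $y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dini}]
Put $t_k:=\vp4^{-k-1}$ and $D_k:=1\wedge D(t_k)$ for $k\ge0$. Let $z_0:=z$ and $z_{k+1}:=\md(z_k,y_k)$, where $y_k\in Y$ is chosen with
\[
F(y_k)\le m+t_k,\qquad d(z_k,y_k)\ge D_k/3 .
\]
By convexity,
\[
2^n\big(F(z_n)-m\big)\le-\vp+\sum_{k<n}2^kt_k\le-\vp/2 .
\]
Since $F\ge m$ on $Y$, it follows that $2^nd(z_n,Y)\ge\vp/(2\La)$. On the other hand, Lemma~\ref{lem:sinh} gives
\[
2^n\sinh d(z_n,Y)\le\frac{\sinh d(z,Y)}{\prod_{k<n}\cosh(D_k/6)} .
\]
Therefore
\[
\sum_{k\ge0}\ln\cosh\frac{D_k}6\le\ln\frac{2\La\sinh d(z,Y)}\vp .
\]
For $0\le u\le1$, one has $\ln\cosh(u/6)\ge u^2/73$. The integral in \eqref{eq:dini} is at most $(\ln4)\sum_kD_k^2$, and $73\ln4<110$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
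Denote the space by $C$. If $f$ is unstable, then there are an admissible sequence, points $z_n\in C$, and $\vp>0$ with $f_n(z_n)\le\inf f-\vp$. Let $X$ be the metric ultrapower of $C$ along a free ultrafilter $\omega$. It is a CAT$(-1)$ space \cite[Chapter~II.3]{bh}, and its midpoints are computed termwise. The constant sequences form a convex copy of $C$ in $X$.

The function $F\big((x_n)\big):=\lim_\omega f_n(x_n)$ is convex and Lipschitz on $X$, and it equals $f$ on $C$. At the point $z=(z_n)$ it is less than $\inf f$. By Theorem~\ref{th:dini} with $Y=C$, the integral in the corollary converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wp}]
Apply Theorem~\ref{th:dini} with any $z$ such that $F(z)<m=\inf_YF$. Since $D$ is nondecreasing, the product $\big(1\wedge D(t)\big)^2\ln\big(\vp/(4t)\big)$ is bounded for $0<t<\vp/4$. So the nested nonempty closed sets $\{y\in Y\colon F(y)\le m+t\}$ have diameters $O\big(1/\sqrt{\ln(1/t)}\big)$ as $t\downarrow0$. By completeness, they have exactly one common point $y^*$.
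\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Adding a constant to $F$, assume that $F(a)\vee F(b)=0$, and put $\de:=-F(c)\ge0$. By convexity, $F\ge-2\de$ on $[a,b]$. The left-hand side of \eqref{eq:three} is at most $R$, so we may assume that $\de<1$. Take $z$ with $d(z,c)\le R$ and $\vp:=-F(z)>0$. It suffices to show that $\vp\le K\de^\theta$.

For an integer $n\ge3$, put
\[
q:=\cos\frac\pi n,\qquad H:=\cosh\frac Ln,\qquad\theta_n:=\frac{\ln H}{\ln(H/q)} .
\]
Then $\theta_n\to\theta_*$ as $n\to\infty$. Fix $n$ with $\theta_n\ge\theta$. The constants $K_1,K_2$ below depend only on $L$, $R$, and $n$. The numbers $w_j:=\sin(\pi j/n)$ satisfy $w_{j-1}+w_{j+1}=2qw_j$.

Let $a=y_0,y_1,\dots,y_n=b$ divide $[a,b]$ into $n$ equal parts. Put $z_{k,0}:=a$ and $z_{k,n}:=b$ for all $k\ge0$. For $0<j<n$, put
\[
z_{0,j}:=z,\qquad z_{k+1,j}:=\md(z_{k,j-1},z_{k,j+1}).
\]
By induction on $k$, using the convexity of $F$ and \eqref{eq:joint},
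\begin{equation}\label{eq:heat}
F(z_{k,j})\le-\vp q^kw_j,\qquad d(z_{k,j},y_j)\le K_1q^kw_j .
\end{equation}
Hence $\frac12d(z_{k,j-1},z_{k,j+1})$ differs from $L/n$ by at most $K_1q^k$, and its hyperbolic cosine is at least $H\exp(-K_1q^k)$. Since $\sum_kq^k<\infty$, Lemma~\ref{lem:sinh} and another induction give
\[
\sinh d\big(z_{k,j},[a,b]\big)\le K_2(q/H)^kw_j .
\]
So $F(z_{k,1})\ge-2\de-K_2(q/H)^kw_1$. Comparing this with \eqref{eq:heat}, we obtain
\[
\vp\le\frac{2\de}{w_1q^k}+\frac{K_2}{H^k}\qquad\text{for all }k\ge0 .
\]
If $\de=0$, let $k\to\infty$. Otherwise, choose $k$ with $(q/H)^{k+1}<\de\le(q/H)^k$. Then
\[
\de q^{-k}\le H^{-k}=(q/H)^{k\theta_n}\le(H\de/q)^{\theta_n}\le(H/q)\,\de^\theta ,
\]
and \eqref{eq:three} follows.

To prove sharpness, use Example~\ref{ex}. At distance $r$ from $c$, the Hessian of $\mu$ has eigenvalues $-\omega^2\cos\omega r$ and $-\omega\sin\omega r\coth r$. Since $\tan\omega r\ge\omega\tanh r$ for $0\le r\le L/2$, we have $\mu''\le-\omega^2\mu$ along unit-speed geodesics in $X$. So, for $\eta>0$ and $U:=-F_\eta$,
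\[
\frac{U''}U=(1-\beta)\frac s{s+\eta}+\beta\frac{\mu''}\mu-\beta(1-\beta)\Big(\frac{s'}{s+\eta}-\frac{\mu'}\mu\Big)^2\le1-\beta-\beta\omega^2=0 .
\]
Thus $F_\eta$ is convex, and so is the limit $F_0$.

On $X$ one has $\mu\ge\cos(\omega L/2)>0$. Hence there is $\kappa>0$ such that $F:=\kappa\eta^\beta F_\eta$ is $1$-Lipschitz for all $\eta\in(0,1)$. Let $a$ and $b$ be the endpoints of the diameter. The expression in brackets in \eqref{eq:three} is at most $\kappa\eta$. For small $\eta$, the left-hand side is at least a fixed positive multiple of $\eta^\beta$. So \eqref{eq:three} forces $\theta\le\beta$. Finally, $\beta\downarrow\theta_*$ as $\omega\uparrow\pi/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
We may assume that $C$ has more than one point. For a positive integer $j$, let $U_j$ be the set of all $f$ that have the stated property for $\La=j$ and $\vp=1/j$. By Baire's theorem, it suffices to show that the interior of each $U_j$ is dense.

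Any $1$-Lipschitz convex function $f_0$ is within $\eta$ of $h:=f_0\vee(\inf f_0+\eta)$, for each $\eta>0$. The function $h$ equals its infimum $m$ on some nondegenerate segment $[a,b]$. Put $c:=\md(a,b)$. Suppose that $f$ is within $\de$ of $h$ on $C$. Suppose also that a $j$-Lipschitz convex function $g$ is within $\de$ of $f$ at $a$, $b$, and $c$. Then $|\inf f-m|\le\de$. Theorem~\ref{th:three}, applied to $g/j$ with $R=\diam C$, gives
\[
m-2\de-jK(4\de/j)^\theta\le\inf g\le m+2\de ,
\]
where $K$ and $\theta>0$ depend only on $d(a,b)$ and $\diam C$. So, for small $\de$, the ball of radius $\de$ about $h$ is contained in $U_j$.
\end{proof}

\end{document}
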